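# Error-bars that do not grow with the evidence: Belief net inference from logarithmically many samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

A belief net whose parameters are learned from data gives uncertain answers. The standard error-bars for these answers are asymptotic statements about a fixed network. The general finite-sample guarantees that allow extensive evidence need a sample proportional to the number of variables $n$.

We show that, for typical evidence, far less data is needed. Consider a network of bounded degree and arbitrary tree width, and a case in which a random constant fraction of the variables is observed. Averaged over the observation rate, the exact posterior variance of any response is $O(1/a)$, where $a$ is the smallest Dirichlet parameter. The constant is explicit and does not involve $n$. We then remove the prior. If the probability of each parent–child configuration is bounded below, then $O(1/\varepsilon+\log n)$ training tuples, possibly incomplete, give mean squared error $\varepsilon$. With $O(1/\varepsilon^2+\log n)$ tuples, a single inference on randomly perturbed tables achieves this. These results follow from a comparison that holds for every structure: knowing all the parameters exactly is worth no more than observing a sparse random set of further variables. We also show that the rate is optimal, and that the average over the observation rate cannot be removed.

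*Keywords:* Bayesian belief network; Error bars; Sample complexity; Erasure channel; Bucket elimination

## 1. Introduction

Van Allen, Singh, Greiner and Hooper [24] asked how far the response of a learned belief net can be trusted. They showed that, for a fixed network and a growing sample, the response is asymptotically Gaussian, and they computed its asymptotic variance at the cost of inference.

This paper studies the opposite regime. The network has many variables, the sample size $m$ is modest, and a case arrives with findings on a large share of the variables. The response is then a ratio of two exponentially small probabilities. Each depends on order $n$ uncertain parameters, and each can be misestimated by a factor exponential in $n/m$. Typically no training tuple matches the evidence, and the learned joint distribution can be almost disjoint from the true one. One might expect the response to be worthless. Yet experiments have found diagnosis with belief nets to be tolerant of imprecise parameters [13].

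We prove that the response is accurate in this regime. We are given

- a correct structure in which each node has at most $k$ parents and $d$ children;
- training data in which each parent–child configuration occurs at least $a$ times;
- any target event;
- a new case, each of whose variables is observed independently with probability $r$.

For independent Dirichlet rows and any $p>0$, we show that

$$\int_p^1 \mathbb E\,[\text{posterior variance of the response at rate } r]\;dr\;\le\;\frac{d+1}{4p^k a}.$$

For example, if $k=2$, $d=3$ and $r$ is uniform on $[1/2,1]$, the expected variance is at most $8/a$, whether the network has ten variables or a billion. No decay of correlations is assumed, and the target may depend on every variable. We also give a predictor whose error is of the same order for each *fixed* parameter vector, with no prior.

The proofs treat the unknown tables as observations of the current case. Given the case, the true table of a node is slightly biased toward the entry that the case uses. Learning that table is therefore a weak measurement of the node and its parents. This measurement is worth no more than seeing those variables with probability $1/a$. So parameter uncertainty costs at most an $O(1/a)$ change in the observation rate. The best achievable prediction error is bounded and monotone in that rate, so such a change matters little at most rates.

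Section 2 fixes the model. Section 3 gives the Bayesian results, and Section 4 gives the prior-free algorithms. Section 5 shows that the results are sharp. Section 6 discusses earlier work and the sources of our techniques. Appendix A treats variables that are seen only through noisy tests, and Appendix B contains the proofs.

## 2. Preliminaries

### 2.1. Belief nets and responses

Let $X=(X_v)_{v\in V}$ be finite-valued variables indexed by the $n$ nodes of a DAG. The *family* $F_v$ consists of $v$ and its parents, and $F(S)=\bigcup_{v\in S}F_v$. Each family has at most $k+1$ members, and each node belongs to at most $d+1$ families.

A *cell* of $v$ is an entry of its conditional probability table, that is, an assignment to $F_v$. Cells of different nodes are regarded as distinct. There are $N$ cells in all, and at most $R$ in any one table. A full assignment $x$ *occupies* one cell $c_v(x)$ in each table, and

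$$P_\theta(x)=\prod_v\theta_{c_v(x)}.$$

The target is $H=h(X)$, for any function $h$ with values in $[0,1]$. The usual query takes $h$ to be the indicator of an event. Evidence $e=(O,x_O)$ consists of a set of observed nodes and their values. For any array $z$ of positive numbers indexed by cells, put

$$q_e(z)=\frac{\sum_{x\sim e}h(x)\prod_v z_{c_v(x)}}{\sum_{x\sim e}\prod_v z_{c_v(x)}},\tag{1}$$

where the sums run over assignments that agree with $e$. The response is $q_e(\theta)=\mathbb E_\theta[H\mid e]$. For the usual queries, bucket elimination evaluates (1) at the same cost whether or not the rows of $z$ sum to one.

For any body of information $I$, write $\operatorname{mmse}(I)=\mathbb E(H-\mathbb E[H\mid I])^2\in[0,1/4]$. If $\psi$ is a function of $I$, then

$$\mathbb E(H-\psi)^2=\operatorname{mmse}(I)+\mathbb E\big(\psi-\mathbb E[H\mid I]\big)^2.\tag{2}$$

### 2.2. Parameter uncertainty

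In the Bayesian model the parameters $\Theta$, given the training data, have independent Dirichlet rows. Let $a_c$ be the Dirichlet parameter of cell $c$, which is its prior count plus its observed count. Let $a_v$ be the smallest $a_c$ in the table of $v$, and let $a=\min_v a_v$. Write $\hat\theta=\mathbb E\,\Theta$.

The new case $X$ is drawn from $P_\Theta$. Since the tables are independent, its marginal law is $P_{\hat\theta}$. We study the exact variance

$$\sigma_e^2=\operatorname{Var}\big(q_e(\Theta)\mid e\big).$$

The posterior here is conditioned on the evidence as well as on the training data. This is the appropriate posterior when the evidence has actually been observed. It is also the one under which the plug-in response $q_e(\hat\theta)$ is exactly the mean [9,15]. By Chebyshev's inequality, $q_e(\hat\theta)\pm\sigma_e/\sqrt\delta$ has posterior probability at least $1-\delta$.

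### 2.3. Random evidence

A random set *has rates* $(r_u)$ if it contains the nodes $u$ independently, with probabilities $r_u$. All such sets are independent of the parameters, the data and the case.

**Definition 1.** Fix $p>0$ and base rates $p_u\in[p,1]$. The *evidence at level* $t\ge0$ is $e_t=(O,X_O)$, where $O$ has rates $\min(1,p_u+t)$.

The base rates may differ, and some variables may be observed always. One may also wish to keep the query variable out of the evidence. If its rate is $r<1$, conditioning on its being unobserved multiplies an expected squared error by at most $1/(1-r)$.

## 3. The posterior variance of a response

Given evidence $e$ and a set of nodes $S$, let $e\oplus S$ be the evidence obtained by also observing $X_{F(S)}$. Our first result holds for every structure, every item of evidence and every sample size.

**Theorem 2.** *Let $S$ have rates $\eta_v$, where $\min(1,1/a_v)\le\eta_v\le1$. Then*

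$$\sigma_e^2\;\le\;\operatorname{Var}\big(q_{e\oplus S}(\hat\theta)\mid e\big).\tag{3}$$

*The variance on the right is over $S$ and over $X\sim P_{\hat\theta}(\cdot\mid e)$.*

The right side involves only the mean network. It measures how much the usual response would move if a few more findings arrived. For a single variable with a $\mathrm{Beta}(a,a)$ row, the two sides are $1/(4(2a+1))$ and $\eta_v/4$.

**Theorem 3.** *For every network with independent Dirichlet rows, every target, and all base rates in $[p,1]$,*

$$\int_0^1\mathbb E\,\sigma_{e_t}^2\,dt\;\le\;\frac{d+1}{4p^k a}.\tag{4}$$

By Markov's inequality, $\mathbb E\,\sigma_{e_t}^2\le(d+1)/(4p^ka\delta)$ at every level outside a set of length $\delta$. So typical cases have error-bars of width $O(a^{-1/2})$, as a single table entry does.

These error-bars can be computed without a Gaussian approximation. Draw $X$ from $P_{\hat\theta}(\cdot\mid e)$, add one to the Dirichlet parameter of each occupied cell, draw $\Theta$, and evaluate (1). The result is an exact draw from the posterior of the response.

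## 4. Responding without a prior: PLANT and PLANT⁺

Theorem 3 averages over parameters that are independent from table to table. For a fixed $\theta$, small estimation errors might instead combine in a systematic way. This section gives algorithms whose guarantees hold for each fixed, strictly positive $\theta$.

The training tuples are independent draws from $P_\theta$. Values may be missing, provided the pattern of missing values is independent of the values. We treat that pattern as fixed. The *count* of a cell of $v$ is the number of tuples in which $F_v$ is fully recorded and occupies that cell. In this section $a$ is an integer, and $\mathcal G$ is the event that every count is at least $a$.

### 4.1. The algorithms

Both algorithms receive the evidence $e$, a set $S$ with constant rate $\eta$, and the values $X_{F(S)}$.

**Step A: waiting times.** For each row of each table, list in order the tuples in which the family is fully recorded and the parents match that row. Give these tuples the successive arrival times of a rate-one Poisson process, using independent processes for different rows. Let $T_c$ be the time at which cell $c$ occurs for the $a$th time. On $\mathcal G$, every $T_c$ is defined.

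**Step B: perturbation.** Let $Q_v$ be the law of independent $\mathrm{Gamma}(a+1)$ variables $\Gamma_c$, one for each cell of $v$. All Gamma laws have unit scale. Put

$$L_c=\frac{a(a-1)}{\Gamma_c^2},\qquad W_c=L_c\,Q_v.$$

Thus $W_c$ differs from $Q_v$ only in that $\Gamma_c$ is $\mathrm{Gamma}(a-1)$. Define

$$Z_c=\frac1{T_c\Gamma_c},\qquad \varphi(\Gamma)=q_e(Z).$$

Suppose we could draw the noise for each table from $W_c$, with $c$ the cell that the case occupies. We show in Appendix B that then

$$P(X=x\mid Z)\;\propto\;\prod_v Z_{c_v(x)}\qquad\text{for every }\theta.\tag{5}$$

The unknown parameters cancel, so inference with the perturbed tables is exact inference. We do not know which cells are occupied, but it is enough to know them for $v\in S$.

**Step C, for PLANT.** Let $Q_v'$ be the probability law proportional to $(\min_cL_c)\,Q_v$, with the minimum over the cells of $v$. For $v\notin S$, draw the noise from $Q_v'$. For $v\in S$, draw it from

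$$\eta^{-1}\big(W_{c_v(X)}-(1-\eta)Q_v'\big).\tag{6}$$

Return $\varphi(\Gamma)$.

**Step C, for PLANT⁺.** With $Q=\bigotimes_vQ_v$, compute

$$\mathbb E_{\Gamma\sim Q}\Big[\varphi(\Gamma)\prod_{v\in S}\Big(1+\frac{L_{c_v(X)}-1}{\eta}\Big)\Big]\tag{7}$$

and return the nearest point of $[0,1]$.

PLANT makes one random draw per table and evaluates (1) once. It uses the extra findings only to steer the noise, and does not add them to the evidence. PLANT⁺ needs fewer extra findings, but we do not know how to evaluate (7) efficiently.

### 4.2. Guarantees

With the extra findings, each algorithm predicts as well as the true network does without them. No degree bound is needed.

**Theorem 4.** *Take $\eta=4/a$ for PLANT⁺, or $\eta=3\sqrt{R/a}$ for PLANT, and suppose $\eta\le1$. For every structure, every positive $\theta$ and every observed set $O$, the output $\psi$ satisfies*

$$\mathbb E\big[(H-\psi)^2\,\mathbf 1_{\mathcal G}\big]\;\le\;\mathbb E\big(H-q_e(\theta)\big)^2,\qquad e=(O,X_O).$$

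When the evidence is random, the extra findings can be set aside from the evidence itself. This gives our second main result.

**Theorem 5.** *Suppose each family is fully recorded in at least $m$ tuples, and let $\lambda>0$. There is a predictor $\psi$, using only the training data and the evidence $e_t$, with the following property. For every $\theta$ under which each cell is occupied with probability at least $\lambda$,*

$$\int_0^1\mathbb E\big(\psi-q_{e_t}(\theta)\big)^2dt\;\le\;\frac{4(d+1)}{p^k\lambda m}+N\exp(-\lambda m/8).\tag{8}$$

*There is also a predictor that evaluates (1) at most once and satisfies (8) with the first term replaced by $3(d+1)p^{-k}\sqrt{R/(\lambda m)}$.*

For fixed $k,d,p,\lambda$, error $\varepsilon$ therefore requires $O(1/\varepsilon+\log n)$ tuples, or $O(1/\varepsilon^2+\log n)$ with a single inference. The logarithm serves only to ensure that every cell is seen often enough. The order $1/m$ is the best possible, as estimating one Bernoulli parameter shows.

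The posterior mean minimizes expected squared error. So, for *any* prior supported on these $\theta$, the right side of (8) also bounds the integrated expected posterior variance of the response. This covers dependent rows and incomplete training data, where the posterior is not Dirichlet. The incomplete case was left open in [24].

## 5. Limits of the bounds

The next result shows that the dependence on $d$ and $a$ in (4) is optimal. It also shows that exceptional observation rates occur, even when the tables are far from deterministic.

**Theorem 6.**

*(a) There is an absolute constant $c_0>0$ such that, for all $d\ge1$ and $a\ge1$, some network with $k=1$ and base rates $1/2$ has*

$$\int_0^1\mathbb E\,\sigma_{e_t}^2\,dt\ge c_0\min(1,d/a).$$

*(b) There are a rate $r_*\in[1/36,1/3]$ and a sequence of binary networks, each with a single query variable, with the following properties. The networks have $k=2$, $d=20$ and all entries of $\hat\theta$ in $\{1/4,1/2,3/4\}$. For any $m>0$, give each cell the Dirichlet parameter $m\,P_{\hat\theta}(\text{the cell is occupied})$, and observe each variable with probability $r_*$. Then, along the sequence,*

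$$\liminf\mathbb E\,\sigma_e^2\ge\tfrac1{12}.$$

The value $1/12$ is the variance of the uniform law on $[0,1]$. At the rate $r_*$, then, no fixed effective sample size gives useful error-bars in all of these networks. By averaging, the same holds for some fixed choice of observed set in each network. Theorem 3 therefore cannot be extended to every level, or to every observed set.

## 6. Related work

Hooper [14] identified responses whose posterior is exactly Beta. Hooper, Abbasi-Yadkori, Greiner and Hoehn [15] refined the approximations of [24] by doubling the network. Nakamura, Nishino and Yasuda [20] compute the exact variance of a marginal probability when the tree width is constant. Hougen et al. [16] study approximate posteriors for incomplete data. These papers compute or approximate the uncertainty of a response. They do not bound it uniformly as the network and the evidence grow.

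Our loss is the query-weighted squared error of Greiner, Grove and Schuurmans [12]. Their sample bounds for learning depend on the number of parameters and, when the answers must be estimated from tuples, on the inverse probability of the evidence. Learning the whole joint distribution takes a sample at least linear in $n$ [7]; see [10] for upper bounds. Abbeel, Koller and Ng [2] obtain bounds free of $n$ for the KL divergence *divided by* $n$, which does not control the response for a specified target.

The closest results in aim are those of Bresler and Karzand [6] and Boix-Adserà, Bresler and Koehler [5]. They obtain accurate predictions from $O(\log n)$ samples for tree Ising models with a bounded number of evidence variables. They also learn the tree, whereas we take the structure as given. Ng and Jordan [21] give a logarithmic bound for the classification error of naïve Bayes, under a condition on the mass near the decision boundary. We know of no earlier bound with sublinear sample size that covers all bounded-degree structures and linearly many findings.

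Several of our tools are borrowed.

- Comparing weak observations with erasure channels is the method of Polyanskiy and Wu [23]; see also Abbe and Boix-Adserà [1]. Lemma 8 is an explicit linear version of that comparison, proved with the Chapman–Robbins inequality [8].
- Averaging over the rate of revealed variables comes from the pinning argument of Montanari [19].
- The coupling criterion in Lemma 9 is standard in stochastic domination [18].
- The waiting times of Step A are Huber's device for estimating a probability with a known relative error law [17].
- The calculation behind (5) is a form of size-biasing, as used for directed polymers [4].
- The proof of Theorem 6 uses methods from broadcasting on trees [11], and that of Theorem 7 follows the enhancement argument of Aizenman and Grimmett [3].

What we add is the treatment of learned tables as observations of the case, the construction that cancels the unknown parameters, and the resulting bounds.

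Finally, Pearl [22] argued that one's confidence in a probability reflects how much further contingencies could change it. Theorem 2 gives this view a quantitative form.

## 7. Conclusion

*Further extensions.* We assume a correct structure, and our bounds depend on the rarest cell. It would be useful to relax both conditions. We do not know whether the rate in (8) can be attained at the cost of inference, or whether its logarithmic sample requirement is necessary. Theorem 5 makes no claim about the ordinary plug-in response at a fixed $\theta$.

*Contributions.* We have shown that exact knowledge of a belief net's parameters is worth no more than a sparse random set of extra findings. For bounded-degree networks and typical evidence, this bounds the posterior variance independently of the network size, the tree width and the amount of evidence. It also gives a prior-free predictor with the optimal rate, and an algorithm that needs logarithmically many tuples and a single inference.

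## Appendix A. "Noisy test" case

In diagnosis, the variables of interest are often never observed in the case at hand. Suppose the network consists of a *core*, with degree bounds $k$ and $d$, together with a test $Y_u$ for each core node $u$. The test is a leaf whose only parent is $u$. The target depends only on the core. The evidence $e^r$ contains each test independently with probability $r$, and contains no core variable.

**Theorem 7.** *In the model of Section 2.2, suppose all core entries of $\hat\theta$ are at least $\tau>0$. Suppose also that, for some $\alpha\in(0,1]$, each mean test table $A_u$ satisfies $\|wA_u\|_2\ge\alpha\|w\|_2$ for all row vectors $w$. Then, for $0<b<1/2$,*

$$\int_b^{1-b}\mathbb E\,\sigma_{e^r}^2\,dr\le\frac Ca,$$

*where $C$ depends only on $k,d,\tau,\alpha$ and $b$.*

## Appendix B. Proofs

We begin with two lemmas.

**Lemma 8.** *For each node $v$, let $Q_v$ be a probability law for a random element $\omega_v$. For each cell $c$ of $v$, let $L_c(\omega_v)>0$ be a probability density with respect to $Q_v$. Let $S$ have rates $\eta_v\in(0,1]$, and suppose that whenever $\eta_v<1$,*

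$$(1-\eta_v)\,\mathbb E_{Q_v}[1/L_c]\le1\quad\text{for all cells }c\text{ of }v.\tag{B.1}$$

*Put $Q=\bigotimes_vQ_v$ and $W_x=\bigotimes_v L_{c_v(x)}Q_v$. For bounded $\varphi$, define*

$$\psi(S,x)=\mathbb E_Q\Big[\varphi(\omega)\prod_{v\in S}\Big(1+\frac{L_{c_v(x)}-1}{\eta_v}\Big)\Big].$$

*Then $\psi$ depends on $x$ only through $x_{F(S)}$, and for every $x$ and every real $y$,*

$$\mathbb E_S\big(\psi(S,x)-y\big)^2\le\mathbb E_{W_x}(\varphi-y)^2.$$

**Proof.** The first claim is immediate. The map $\varphi\mapsto\psi$ is linear and fixes constants, so we may take $y=0$.

Consider first a single node, and drop subscripts. Put $g=\mathbb E_W\varphi$ and $g_0=\mathbb E_Q\varphi$. Then $\psi$ equals $g_0$ with probability $1-\eta$, and $g_0+(g-g_0)/\eta$ with probability $\eta$. Hence

$$\mathbb E\psi^2=g^2+\frac{1-\eta}{\eta}(g-g_0)^2.$$

If $\eta=1$, this is at most $\mathbb E_W\varphi^2$. Otherwise, Cauchy–Schwarz and (B.1) give

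$$(g_0-g)^2=\big(\mathbb E_W[(L^{-1}-1)(\varphi-g)]\big)^2\le(\mathbb E_QL^{-1}-1)\operatorname{Var}_W\varphi\le\frac{\eta}{1-\eta}\operatorname{Var}_W\varphi.$$

So again $\mathbb E\psi^2\le\mathbb E_W\varphi^2$.

For several nodes, apply this transformation to one coordinate at a time, holding the others fixed. Each step replaces $\omega_v$ by the indicator of $v\in S$. It keeps the function bounded and does not increase its second moment under the product law. The final function is $\psi$. □

**Lemma 9.** *Let $r_u\in[p,1]$ and $\eta\in(0,1]$, and put $\Delta=(d+1)\eta/p^k$. From a set $O^+$ with rates $\min(1,r_u+\Delta)$, and independent randomness, one can generate independent sets $O$ and $S$, with rates $(r_u)$ and $\eta$ respectively, such that $O\cup F(S)\subseteq O^+$.*

**Proof.** Put $\gamma=\eta/p^k$ and consider one family $F$. Let $A\subseteq F$ have rates $s_u\ge p$, and let $B$ be an independent Bernoulli($\eta$) variable. Set $U=F$ if $B=1$, and $U=A$ otherwise.

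Fix $u\in F$ and condition on $U\setminus\{u\}$. If some other member of $F$ is absent from $U$, then $B=0$, and $u\in U$ with probability $s_u$. Otherwise, with $\Pi=\prod_{w\in F\setminus\{u\}}s_w\ge p^k$, that probability is

$$\frac{\eta+(1-\eta)s_u\Pi}{\eta+(1-\eta)\Pi}\le s_u+\frac{\eta}{\Pi}\le s_u+\gamma.$$

By averaging, the same bound holds given any subset of the other coordinates. Revealing coordinates one at a time therefore couples $U$ with a set $U'\supseteq U$ that has rates $\min(1,s_u+\gamma)$ on $F$. Given $U'$, we can sample $(A,B)$ from its conditional law under this coupling.

Now number the nodes $v_1,\dots,v_n$, and put

$$s_u^{(j)}=\min\big(1,\;r_u+\gamma\,\#\{i\le j:u\in F_{v_i}\}\big).$$

Each node lies in at most $d+1$ families, so independent deletions reduce $O^+$ to a set with rates $s^{(n)}$. For $j=n,\dots,1$, let $U'$ be the current set's intersection with $F_{v_j}$. Sample $(A,B)$ as above, with $s=s^{(j-1)}$. Replace $U'$ by $A$, and put $v_j$ in $S$ if $B=1$.

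After this step the current set has rates $s^{(j-1)}$ and is independent of the bits generated so far, which are independent of one another. The set only shrinks, and $B=1$ implies $F_{v_j}\subseteq O^+$. Let $O$ be the final set. □

**Proof of Theorem 2.** Let $Q_v$ be the law of the table of $v$, and put $L_c=\Theta_c/\hat\theta_c$. By Bayes' rule, the law of $\Theta$ given $X=x$ is the law $W_x$ of Lemma 8.

If $\eta_v<1$, then $a_v>1$. For a cell $c$ of $v$ in a row with total parameter $A$, the entry $\Theta_c$ is $\mathrm{Beta}(a_c,A-a_c)$. So

$$\mathbb E[1/L_c]=\frac{a_c}{A}\cdot\frac{A-1}{a_c-1}\le\frac{a_v}{a_v-1},$$

which gives (B.1). Apply Lemma 8 with $\varphi(\Theta)=q_e(\Theta)$ and $y=h(x)$, and average over $x\sim P_{\hat\theta}(\cdot\mid e)$. Among functions of $(S,X_{F(S)})$, the best predictor of $H$ given $e$ is $q_{e\oplus S}(\hat\theta)$. Therefore

$$\mathbb E\big[(H-q_{e\oplus S}(\hat\theta))^2\mid e\big]\le\mathbb E\big[(H-\psi)^2\mid e\big]\le\mathbb E\big[(H-q_e(\Theta))^2\mid e\big].$$

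Both outer predictors are conditional expectations of $H$. Subtracting their errors from $\operatorname{Var}(H\mid e)$ gives (3). □

**Proof of Theorem 3.** If $a\le1$, the bound is at least $1/4$ and there is nothing to prove. Otherwise take $\eta=1/a$ and $\Delta=(d+1)/(p^ka)$. Put $M(t)=\operatorname{mmse}(e_t)$, which lies in $[0,1/4]$.

By Lemma 9, the information $(e_t,S,X_{F(S)})$ can be generated from $e_{t+\Delta}$ and independent randomness. Theorem 2 then gives

$$\mathbb E\,\sigma_{e_t}^2\le M(t)-\operatorname{mmse}(e_t,S,X_{F(S)})\le M(t)-M(t+\Delta).$$

The integral of the last expression over $[0,1]$ is $\int_0^\Delta M-\int_1^{1+\Delta}M\le\Delta/4$. □

**Proof of Theorem 4.**

*The waiting times.* Give each row an infinite sequence of independent draws from that row of $\theta$, with different rows independent. Generate the training tuples one at a time, each in topological order. If $F_v$ is to be fully recorded in the tuple, take $X_v$ to be the next unused draw from the row selected by its parents. Otherwise use a fresh draw from that row's law. This produces independent tuples from $P_\theta$, and the lists in Step A are initial segments of the infinite sequences.

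Attach Poisson arrival times to the whole of each sequence. This defines every $T_c$, and hence an output $\psi^*$, even when $\mathcal G$ fails. On $\mathcal G$ we have $\psi^*=\psi$. It suffices to prove

$$\mathbb E(H-\psi^*)^2\le\operatorname{mmse}(e).\tag{B.2}$$

By Poisson splitting, the occurrences of the different cells form independent Poisson processes with rates $\theta_c$. So $T_c=G_c/\theta_c$, where the $G_c$ are independent $\mathrm{Gamma}(a)$ variables, independent of the case $X$.

*The parameters cancel.* Consider the experiment in which, given $X=x$, the noise $\Gamma$ has law $W_x$, independently of $T$. Let $\nu$ be the law of the product of independent $\mathrm{Gamma}(a)$ and $\mathrm{Gamma}(a+1)$ variables. For an unoccupied cell, $G_c\Gamma_c$ has law $\nu$.

Reweighting $\nu(dw)$ by $a(a-1)/w$ lowers both shape parameters by one. The result is the law of a product of independent $\mathrm{Gamma}(a-1)$ and $\mathrm{Gamma}(a)$ variables. This is exactly the law of $G_c\Gamma_c$ for an occupied cell.

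Since $Z_c=\theta_c/(G_c\Gamma_c)$, the law of $Z$ given $X=x$ has density

$$\prod_v a(a-1)\,\frac{Z_{c_v(x)}}{\theta_{c_v(x)}}$$

with respect to a law that does not depend on $x$. Multiplying by $P_\theta(x)$ proves (5). Hence, in this experiment, $q_e(Z)=\mathbb E[H\mid e,Z]$, and

$$\mathbb E\big(H-q_e(Z)\big)^2=\operatorname{mmse}(e,Z)\le\operatorname{mmse}(e).\tag{B.3}$$

*PLANT⁺.* We have

$$\mathbb E_Q[1/L_c]=\frac{(a+1)(a+2)}{a(a-1)}.$$

Since $(a-4)(a+1)(a+2)=a^3-a^2-10a-8\le a^2(a-1)$, condition (B.1) holds with $\eta=4/a$. Apply Lemma 8 for fixed $(X,T)$, with $y=H$, and average. The mean squared error of (7) as a predictor of $H$ is then at most the left side of (B.3). Moving the output to the nearest point of $[0,1]$ cannot increase that error.

*PLANT.* Here $\eta\le1$ forces $a\ge9$, and

$$\operatorname{Var}_QL_c=\frac{a(a-1)}{(a-2)(a-3)}-1=\frac{4a-6}{(a-2)(a-3)}\le\frac9a.$$

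Within any one table, therefore,

$$1-\mathbb E_Q\min_cL_c\le\Big(\sum_c\mathbb E_Q(1-L_c)^2\Big)^{1/2}\le3\sqrt{R/a}=\eta.$$

It follows that $(1-\eta)Q_v'\le W_c$ for each cell $c$ of $v$, so (6) is a probability law. After averaging over $S$, the noise has exactly the law $W_x$ given $X=x$. So (B.3) is the error of PLANT itself. □

**Proof of Theorem 5.** Put $a=\lceil\lambda m/2\rceil$. Choose $\eta$ as in Theorem 4, for either algorithm, and let $\Delta=(d+1)\eta/p^k$. In both cases $\Delta/2$ is at most the first term of the claimed bound. If $\Delta\ge1/2$, the constant predictor $1/2$ suffices. So assume $\Delta<1/2$, which implies $\eta<1$.

Each count is binomial with mean at least $\lambda m$. The Chernoff bound and a union bound give $P(\mathcal G^c)\le N\exp(-\lambda m/8)$.

Suppose first that $t$ is known. If $t<\Delta$ or $\mathcal G$ fails, return $1/2$. Otherwise apply Lemma 9 to the observed set. This yields a set $O$ at level $t-\Delta$ and an independent set $S$ with rate $\eta$, and all the values on $O\cup F(S)$ are known. Run the chosen algorithm on these.

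Let $M(t)=\operatorname{mmse}(e_t)$ under $P_\theta$. For $t\ge\Delta$, averaging (B.2) over $O$ gives $\mathbb E(H-\psi^*)^2\le M(t-\Delta)$. Now $\psi^*$ is a function of $e_t$ and of randomness that is independent of the case and its observed set. So (2) gives

$$\mathbb E\big(\psi^*-q_{e_t}(\theta)\big)^2\le M(t-\Delta)-M(t).$$

This integrates over $[\Delta,1]$ to at most $\Delta/4$. The levels below $\Delta$ contribute at most $\Delta/4$, and the event $\mathcal G^c$ contributes at most its probability. This proves both bounds when $t$ is known.

If $t$ is unknown, regard it as uniform on $[0,1]$, and draw a substitute from its conditional law given the observed set. The substitute has the same joint law with the observed set, the case and the data as $t$ does. The integrated error is therefore unchanged. □

**Proof of Theorem 6.** A *sensor* for a $\pm1$ variable $X_u$ is a binary leaf whose only parent is $u$ and whose two rows are $\mathrm{Beta}(a',a')$. Under $\hat\theta$ it is a fair coin, independent of everything else.

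If the sensor is observed with value $y$, put $B=\operatorname{sign}(\Theta_{y|+}-\Theta_{y|-})$. Otherwise let $B$ be an independent fair sign. These signs can be generated from $(\Theta,e)$. Given the non-sensor variables, they are independent, and $\mathbb E[B\mid X_u]=\beta X_u$. At observation rate $r$,

$$\beta=r\,\mathbb E[2U\operatorname{sign}(U-U')]=r\,\mathbb E|U-U'|,$$

where $U,U'$ are independent $\mathrm{Beta}(a',a')$ variables. The central moments of $U$ satisfy $m_2=1/(4(2a'+1))$ and $m_4\le3m_2^2$. By the inequalities of Jensen and Hölder, $\mathbb E|U-U'|\ge\mathbb E|U-\frac12|\ge m_2^{3/2}m_4^{-1/2}$. Hence

$$\beta^2\ge\frac{r^2}{12(2a'+1)}.\tag{B.4}$$

*(a)* Take a root $s=\pm1$ with a $\mathrm{Beta}(a,a)$ row, give it $d$ sensors with $a'=a$, and let $H=(1+s)/2$. By (B.4), $\beta^2\ge1/(144a)$.

For $t\le1/4$ the root is unobserved with probability at least $1/4$, and the plug-in response is then $1/2$. In that event, the best linear predictor of $s$ from the sum of the $d$ signs explains variance

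$$\frac{(d\beta)^2}{d+d(d-1)\beta^2}\ge\frac{d\beta^2}{1+d\beta^2}\ge\frac{d}{144a+d}.$$

So the integral is at least $d/(64(144a+d))$.

*(b) The networks.* Start with a fair sign $s$, and let $H=(1+s)/2$. To *expand* a variable $w$, add 18 pairs $(y_j,z_j)$. Each $y_j$ is a fair sign without parents. Each $z_j$ has parents $w$ and $y_j$, and equals $wy_j$ with probability $3/4$ and $-wy_j$ otherwise.

Expand $s$, then expand all the new variables, and continue for $\ell$ rounds. Finally give every variable one sensor. Each node has at most 2 parents and 20 children, and the sensors have $a'=m/4$.

*A jump in predictability.* Let $g_\ell(r)=\mathbb E(\mathbb E[s\mid e])^2$ under $\hat\theta$, at observation rate $r$. This is a polynomial in $r$. It is nondecreasing in both $r$ and $\ell$, and $g_0(r)=r$. Write $g_\infty$ for its limit in $\ell$.

In the network with $\ell+1$ rounds, let $D_j$ be the evidence on the $j$th pair added at the root and on everything grown from that pair. Given $s$, the $D_j$ are independent and identically distributed. The variables $y_j,z_j$ are independent fair signs, and $\mathbb E[s\mid y_j,z_j]=y_jz_j/2$. So $\mu_j=\mathbb E[s\mid D_j]$ satisfies

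$$\mathbb E\mu_j^2=\zeta:=g_\ell^2/4,\qquad \mathbb E[\mu_j\mid s]=\zeta s.$$

Linear prediction from $\sum_j\mu_j$ gives $g_{\ell+1}\ge18\zeta/(1+18\zeta)$. Passing to the limit gives $g_\infty(3g_\infty-1)(3g_\infty-2)\ge0$. Thus $g_\infty$ never lies in $(1/3,2/3)$.

For an upper bound, define for any observation $D$ of $s$

$$\rho(D)=\mathbb E\sqrt{1-\mathbb E[s\mid D]^2}=\sum_o\sqrt{P(D=o\mid s=1)\,P(D=o\mid s=-1)}.$$

This quantity is multiplicative over conditionally independent observations, and $\rho(D_j)\ge1-\zeta$. By Jensen's inequality,

$$\mathbb E\big[1-\mathbb E[s\mid D_1,\dots,D_{18}]^2\big]\ge(1-\zeta)^{36}\ge1-36\zeta.$$

Allowing for a direct observation of $s$, we get $g_{\ell+1}\le r+9g_\ell^2$. By induction, $g_\infty(r)\le1/18$ for $r\le1/36$.

Let $r_*=\sup\{r:g_\infty(r)\le1/3\}$. Since $g_\infty(r)\ge r$, we have $r_*\in[1/36,1/3]$. By continuity, $g_\ell(r_*)\le1/3$ for every $\ell$. On the other hand, $g_\infty(r)\ge2/3$ for every $r>r_*$.

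*Knowing the parameters crosses the jump.* The degrees are bounded and the entries are at least $1/4$. So there is an absolute constant $\gamma>0$ such that each non-sensor variable has conditional variance at least $\gamma$, given all the other non-sensor variables.

Start with the evidence on the non-sensor variables, together with all the signs $B_u$. Replace the signs one at a time by independent observations that reveal $X_u$ with probability $\delta=\gamma\beta^2$. We claim that no replacement improves the prediction of $s$.

Condition on the remaining information $I$. If $I$ reveals $X_u$, neither observation helps. Otherwise $\operatorname{Var}(X_u\mid I)\ge\gamma$. The function $f=\mathbb E[s\mid I,X_u]$ is affine in $X_u$. So $B_u$ reduces the squared error by at least

$$\operatorname{Cov}(f,B_u\mid I)^2=\beta^2\operatorname{Var}(X_u\mid I)\operatorname{Var}(f\mid I)\ge\delta\operatorname{Var}(f\mid I).$$

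The last quantity is the reduction given by the replacement, which proves the claim. Consequently,

$$4\,\mathbb E\,\sigma_e^2=\mathbb E\big(\mathbb E[s\mid\Theta,e]\big)^2-g_\ell(r_*)\ge g_\ell\big(r_*+\delta(1-r_*)\big)-\tfrac13.$$

Here $\delta>0$ depends on $m$ but not on $\ell$. The limit of the right side is at least $1/3$. □

**Proof of Theorem 7.** For sets $O,S$ of core nodes, let $M(O,S)=\operatorname{mmse}(Y_O,X_{F(S)})$ under $\hat\theta$. This is nonincreasing in both sets. Let $\Psi(r,\eta)$ be its mean when $O$ and $S$ are independent, with rates $r$ and $\eta$. By enlarging $C$, we may assume that $a$ is large.

Revealing the family of the test $Y_u$ is no more useful than revealing $X_{F_u}$. So Theorem 2 gives

$$\mathbb E\,\sigma_{e^r}^2\le\Psi(r,0)-\Psi(r,2/a).\tag{B.5}$$

*A local comparison.* Fix $v$ and write $F=F_v$. Suppose $O\cap F=\emptyset$ and $v\notin S$. With $\kappa=\alpha^{2(k+1)}\tau^{(k+1)(d+2)}$, we claim that

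$$M(O,S)-M(O\cup F,S)\ge\kappa\,\big[M(O,S)-M(O,S\cup\{v\})\big].\tag{B.6}$$

Condition on $I=(Y_O,X_{F(S)})$, and let $B=F\setminus F(S)$. We may assume $B$ is nonempty. Let $\pi$ be the conditional law of $X_B$.

Given all core variables outside $B$, the law of $X_B$ is proportional to a product of at most $(k+1)(d+1)$ entries in $[\tau,1]$. It is unaffected by the tests in $O$. Each variable has at most $1/\tau$ values. Hence $\pi(x)\ge\tau^{(k+1)(d+2)}$ for every $x$.

Put $f(x)=\mathbb E[H\mid I,X_B=x]-\mathbb E[H\mid I]$, and let $A=\bigotimes_{u\in B}A_u$. Revealing $X_B$ reduces the error by $\sum_x\pi(x)f(x)^2$. Revealing $Y_B$ reduces it by

$$\sum_y\frac{\big(\sum_x\pi(x)f(x)A(x,y)\big)^2}{P(Y_B=y\mid I)}\ge\|(\pi f)A\|_2^2\ge\alpha^{2|B|}\sum_x\pi(x)^2f(x)^2\ge\kappa\sum_x\pi(x)f(x)^2.$$

Averaging over $I$ proves (B.6).

*A differential inequality.* Differentiating the product laws gives $-\partial_\eta\Psi=\sum_vI_v$ and $-\partial_r\Psi=\sum_uJ_u$, where

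$$I_v=\mathbb E\big[M(O,S\setminus\{v\})-M(O,S\cup\{v\})\big],\qquad J_u=\mathbb E\big[M(O\setminus\{u\},S)-M(O\cup\{u\},S)\big].$$

Tests in $F$ are useless once $X_F$ is known, so $M(O,S\cup\{v\})=M(O\setminus F,S\cup\{v\})$. With monotonicity and (B.6), this gives

$$\kappa I_v\le\mathbb E\big[M(O\setminus F,S\setminus\{v\})-M(O\cup F,S\setminus\{v\})\big].$$

Expand the right side by adding the members of $F$ one at a time. The term for $u$ is the conditional mean of the nonnegative integrand of $J_u$, given that $v\notin S$ and given a specified status for each other member of $F$. If $\eta\le1/2$ and $r\in[b/2,1-b/2]$, this conditioning event has probability at least $(b/2)^k/2$. Summing over $v$, we obtain in that region

$$-\partial_\eta\Psi\le K\,(-\partial_r\Psi),\qquad K=\frac{2(d+1)}{\kappa\,(b/2)^k}.$$

Take $a$ so large that $2/a\le1/2$ and $\Delta:=2K/a\le b/2$. For $r\in[b,1-b]$, the function $\eta\mapsto\Psi(r+\Delta-K\eta,\eta)$ is then nondecreasing on $[0,2/a]$. So $\Psi(r,2/a)\ge\Psi(r+\Delta,0)$. Substituting this in (B.5) and integrating over $r$ gives the bound $\Delta/4=K/(2a)$. □

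## References

[1] E. Abbe, E. Boix-Adserà, An information-percolation bound for spin synchronization on general graphs, Ann. Appl. Probab. 30 (2020).

[2] P. Abbeel, D. Koller, A.Y. Ng, Learning factor graphs in polynomial time and sample complexity, J. Mach. Learn. Res. 7 (2006).

[3] M. Aizenman, G. Grimmett, Strict monotonicity for critical points in percolation and ferromagnetic models, J. Stat. Phys. 63 (1991).

[4] M. Birkner, A condition for weak disorder for directed polymers in random environment, Electron. Commun. Probab. 9 (2004).

[5] E. Boix-Adserà, G. Bresler, F. Koehler, Chow-Liu++: Optimal prediction-centric learning of tree Ising models, in: FOCS, 2021.

[6] G. Bresler, M. Karzand, Learning a tree-structured Ising model in order to make predictions, Ann. Statist. 48 (2020).

[7] C. Canonne, I. Diakonikolas, D. Kane, A. Stewart, Testing Bayesian networks, arXiv:1612.03156, Appendix A.

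[8] D.G. Chapman, H. Robbins, Minimum variance estimation without regularity assumptions, Ann. Math. Statist. 22 (1951).

[9] G. Cooper, E. Herskovits, A Bayesian method for the induction of probabilistic networks from data, Machine Learning 9 (1992).

[10] S. Dasgupta, The sample complexity of learning fixed-structure Bayesian networks, Machine Learning 29 (1997).

[11] W. Evans, C. Kenyon, Y. Peres, L.J. Schulman, Broadcasting on trees and the Ising model, Ann. Appl. Probab. 10 (2000).

[12] R. Greiner, A. Grove, D. Schuurmans, Learning Bayesian nets that perform well, in: UAI, 1997.

[13] M. Henrion et al., Why is diagnosis using belief networks insensitive to imprecision in probabilities?, in: UAI, 1996.

[14] P.M. Hooper, Exact distribution theory for belief net responses, Bayesian Analysis 3 (2008) 615–624.

[15] P. Hooper, Y. Abbasi-Yadkori, R. Greiner, B. Hoehn, Improved mean and variance approximations for belief net responses via network doubling, in: UAI, 2009.

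[16] C.D. Hougen, L.M. Kaplan, F. Cerutti, A.O. Hero III, Uncertain Bayesian networks: Learning from incomplete data, arXiv:2208.04221.

[17] M. Huber, A Bernoulli mean estimate with known relative error distribution, Random Structures and Algorithms 50 (2017).

[18] T.M. Liggett, R.H. Schonmann, A.M. Stacey, Domination by product measures, Ann. Probab. 25 (1997).

[19] A. Montanari, Estimating random variables from random sparse observations, European Trans. Telecommunications 19 (2008).

[20] K. Nakamura, M. Nishino, N. Yasuda, Variance computation for weighted model counting with knowledge compilation approach, arXiv:2601.03523.

[21] A.Y. Ng, M.I. Jordan, On discriminative vs. generative classifiers: A comparison of logistic regression and naive Bayes, in: NIPS, 2001.

[22] J. Pearl, Do we need higher-order probabilities and, if so, what do they mean?, in: UAI, 1987.

[23] Y. Polyanskiy, Y. Wu, Application of information-percolation method to reconstruction problems on graphs, arXiv:1806.04195.

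[24] T. Van Allen, A. Singh, R. Greiner, P. Hooper, Quantifying the uncertainty of a belief net response: Bayesian error-bars for belief net inference, Artificial Intelligence 172 (2008) 483–513.
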